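\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=3cm,vmargin=2.5cm]{geometry}

\newcommand{\ls}{\leqslant}
\newcommand{\gs}{\geqslant}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Cc}{\mathcal C}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\per}{Per}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\pr}{pr}
\renewcommand{\div}{\operatorname{div}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Slices, components and filaments of level-sets\\ in total variation denoising above the critical dimension}
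\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For total variation denoising in $\R^d$ with $L^q$ fidelity and worst-case noise, Hausdorff convergence of level-sets requires $d\ls q'$, where $q'$ is the conjugate exponent. We determine how much of it survives in higher dimensions, when the exact data is the characteristic function of a bounded connected Lipschitz domain. Let $\delta$ be the noise level and $\alpha$ the regularization parameter. For $1\ls k<d$, the level-sets converge on $k$-dimensional slices (in measure with respect to the position of the slice) if and only if $k\ls q'$ and $\delta^q/\alpha^k\to0$. For $d\gs3$, their largest component converges in Hausdorff distance if and only if these conditions hold with $k=d-1$. For the Rudin-Osher-Fatemi model in $\R^3$ with $\delta^2/\alpha^2\to\beta<\infty$, the possible limits of that component are exactly the continua obtained by adding length at most $\beta/\gamma$ to the object, for a constant $\gamma\in[3\pi,15\pi/4]$. For the same model in dimension four or more, every continuum containing the object is a possible limit, whatever the a priori parameter choice.
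\end{abstract}

\section{Introduction}
Total variation regularization is often used to recover shapes, which are read off from the solution by thresholding. One then wants the resulting level-sets to converge in Hausdorff distance as the noise vanishes. In the plane this was proved in \cite{CDPP17} for the Rudin-Osher-Fatemi (ROF) model \cite{ROF92} and in \cite{IMS18} for linear inverse problems, under the source condition of \cite{BO04}.

Higher dimensions were treated by Iglesias and Mercier \cite{IM20}. They prove convergence for operators bounded on $L^q$ with $q':=q/(q-1)\gs d$. They also show that it fails for the ROF model in $\R^3$: arbitrarily small noise can add a tiny ball to the level-sets, far from the object. Later work removes the source condition for the denoising of characteristic functions \cite{IM21} and proves uniform bounds on the solutions \cite{BIM23}, again at the exponent $d/(d-1)$.

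The example of \cite{IM20} leaves open how serious the failure is. A tiny ball misses most cross-sections of a volumetric image, and it disappears when small components are discarded. We ask whether every failure is of this kind, and find the exact range of dimensions, exponents and parameters in which it is.

Let $d\gs2$, $1<q<\infty$ and $0<s<1$, and let $D\subset\R^d$ be a bounded connected open set with Lipschitz boundary. For $\alpha>0$ and $w\in L^q(\R^d)$, let $u_{\alpha,w}$ be the solution of
\begin{equation}\label{eq:P}
\min_{u\in L^q(\R^d)}\ \frac1q\|u-1_D-w\|_{L^q}^q+\alpha\TV(u),\tag{$P_{\alpha,w}$}
\end{equation}
and put $E_{\alpha,w}:=\{u_{\alpha,w}>s\}$. The ROF model is the case $q=2$. We consider all perturbations with $\|w\|_{L^q}\ls\delta$, and prove the following.
\begin{itemize}
\item Away from $\partial D$, the noise needed to add a given set to $E_{\alpha,w}$ is determined, up to constants, by a Hausdorff content of that set (Proposition \ref{prop:create} and Theorem \ref{thm:content}).
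\item For $1\ls k<d$, convergence on $k$-dimensional slices, in the sense of Definition \ref{def:slices}, holds if and only if $k\ls q'$ and $\delta^q/\alpha^k\to0$ (Theorem \ref{thm:slices}).
\item If $d-1\ls q'$, discarding small components leaves a Hausdorff error $O(\alpha+\delta^q/\alpha^{d-1})$ (Theorem \ref{thm:rate}). For ROF in $\R^3$ with $\alpha=\delta^{2/3}$ this is $O(\delta^{2/3})$.
\item If $2\ls d-1\ls q'$ and $\delta^q/\alpha^{d-1}\to\beta<\infty$, the possible Hausdorff limits of the largest component are exactly the compact connected sets $S\supset\overline D$ with
\[\gamma\,\Hs^1(S\setminus\overline D)\ls\beta,\]
for a constant $\gamma=\gamma(d,q,s)>0$. If $d-1>q'$, every compact connected $S\supset\overline D$ occurs, for every a priori parameter choice (Theorem \ref{thm:limits}).
\end{itemize}
Thus the condition $d\ls q'$ can be relaxed by exactly one dimension if small components are ignored, and three-dimensional ROF denoising lies on the new borderline. The constant $\gamma$ is defined by a shape optimization problem that we do not solve. For ROF in $\R^3$ we prove $3\pi\ls\gamma\ls15\pi/4$, which shows that straight tubes are not the cheapest filaments. Our statements about components concern the sets and not their boundaries, since small holes may remain.

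Several of the geometric ideas have precedents for the classical mean curvature. Topping \cite{Top08} bounds the diameter of a closed connected $m$-dimensional submanifold by a multiple of $\int|H|^{m-1}$, through an alternative between large volume ratios and concentration of curvature. Lemma \ref{lem:conc} is such an alternative for variational curvatures, derived from the usual differential inequality for density estimates. Lower density bounds for varifolds with subcritical integrability of the curvature are studied in \cite{Men09}, and the exponent $m-1$ for indecomposable varifolds in \cite{MS}. Hausdorff limits of level-sets of phase fields with bounded Willmore energy are described in \cite{DW17}. Finally, the length bound in Theorem \ref{thm:limits} is of the type of Go\l\k{a}b's theorem, and as in \cite{AO17} we measure length through diameters of disjoint subcontinua.

\subsection{Preliminaries}
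We write $\omega_d=|B(0,1)|$, $\psi(t)=|t|^{q-2}t$ and $\theta=\min(s,1-s)$. Balls are open and $d_H$ is the Hausdorff distance. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d,q,s$.

\paragraph{Sets of finite perimeter and their components.}
We follow the notation of \cite{Mag12}. In particular $E^{(1)}$ is the set of points of density one of $E$, and $\per(G;X)=\Hs^{d-1}(\partial^*G\cap X)$. When we speak of the points, closure or diameter of a set of finite perimeter $E$, or of distances to it, we use the representative $E^{(1)}$. For sets of finite perimeter $G\subset E$ we have, by \cite[Thm.~16.3]{Mag12},
\begin{equation}\label{eq:cut}
\per(E\setminus G)=\per(E)-\per(G)+2\per(G;E^{(1)}).
\end{equation}
A set $F$ of finite perimeter is \emph{indecomposable} if it has no partition into two sets of positive measure whose perimeters add up to $\per(F)$. By \eqref{eq:cut}, this means that $G\subset F$ and $\per(G;F^{(1)})=0$ force $|G|=0$ or $|F\setminus G|=0$.

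\begin{prop}[{\cite[Thm.~1 and Prop.~2]{ACMM01}}]\label{prop:acmm}
Up to null sets, every set $E$ of finite perimeter has a unique partition into at most countably many indecomposable sets $F_i$ of positive measure with $\per(E)=\sum_i\per(F_i)$. Each indecomposable subset of $E$ is contained in one of them. Connected open sets of finite perimeter are indecomposable.
\end{prop}

We call the $F_i$ the \emph{components} of $E$. It follows that $\per(E;\cdot)=\sum_i\per(F_i;\cdot)$ and $\per(F_i;E^{(1)})=0$. It also follows that the union of two indecomposable sets is indecomposable if they \emph{overlap}, that is, intersect in positive measure.

\begin{lemma}\label{lem:values}
Let $F$ be indecomposable, and let $h$ be the distance function to a nonempty compact set. Then $h(F^{(1)})$ contains almost every number between its infimum and its supremum. In particular, $\diam F\ls\sum_i2r_i$ whenever balls of radii $r_i$ cover $F^{(1)}$, and $\overline F$ is connected if $F$ is bounded.
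\end{lemma}
\begin{proof}
For almost every such $t$, the set $G=F\cap\{h<t\}$ has finite perimeter, and both $G$ and $F\setminus G$ have positive measure. Hence $\partial^*G\cap F^{(1)}$ is nonempty, and it is contained in $\{h=t\}$. For the two consequences, take the distance to a point of $F^{(1)}$, and to one part of a separation of $\overline F$.
\end{proof}

\paragraph{One-sided curvature bounds.}
We only need half of the usual definition of variational mean curvature.

\begin{definition}
Let $U$ be open and $g\in L^1_{\rm loc}(U)$. A set $E$ of finite perimeter has \emph{curvature at most $g$ in $U$} if
\begin{equation}\label{eq:sub1}
\per(E)\ls\per(E\setminus G)+\int_Gg
\end{equation}
for all $G\subset E$ of finite perimeter with $G\Subset U$. We omit $U$ if $U=\R^d$.
\end{definition}

Only the values of $g$ on $E$ matter. By \eqref{eq:cut}, inequality \eqref{eq:sub1} has the local form
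\begin{equation}\label{eq:sub2}
\per(G)\ls2\per(G;E^{(1)})+\int_Gg.
\end{equation}
If a bounded set $W$ has curvature at most $g$, then $\lambda W$ has curvature at most $g(\cdot/\lambda)/\lambda$. Moreover, submodularity of the perimeter gives, for every $X$ of finite perimeter,
\begin{equation}\label{eq:absorb}
\per(X\cup W)\ls\per(X)+\per(W)-\per(X\cap W)\ls\per(X)+\int_{W\setminus X}g.
\end{equation}
By the isoperimetric inequality,
\begin{equation}\label{eq:ball}
\per(X)\gs\frac dr|X|\quad\text{for }X\subset B(x,r),
\end{equation}
with equality for the whole ball. Hence $B(x,r)$ has curvature at most $d/r$.

The next lemma is standard (compare \cite[Prop.~1.8 and Lem.~3.4]{IM21}). We include the proof because we use it for every $q$.

\begin{lemma}\label{lem:level}
Let $\kappa=\psi(1_D+w-s)/\alpha$. Then $E=E_{\alpha,w}$ minimizes $F\mapsto\per(F)-\int_F\kappa$ among sets of finite measure. If a bounded set $W$ has curvature at most $g$ and $g<\kappa$ on $W$, then $|W\setminus E|=0$.
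\end{lemma}
\begin{proof}
The minimizer $u$ satisfies $v:=\psi(1_D+w-u)/\alpha\in\partial\TV(u)$. Thus $|\int_Fv|\ls\per(F)$ for all $F$ of finite measure, and $\int vu=\TV(u)$. The coarea and layer cake formulas give $\per(\{u>t\})=\int_{\{u>t\}}v$ for almost every $t>0$. Letting $t\downarrow s$ and using lower semicontinuity, we get the same equality for $E$. So $E$ minimizes $\per(F)-\int_Fv$. It also minimizes $\int_F(v-\kappa)$, since $v\ls\kappa$ on $E$ and $v\gs\kappa$ elsewhere. This proves the first claim. Comparing $E$ with $E\cup W$ and using \eqref{eq:absorb}, we obtain $\int_{W\setminus E}\kappa\ls\int_{W\setminus E}g$, which proves the second.
\end{proof}

\subsection{Organization of the paper}
In Section \ref{sec:create} we construct noise that adds a prescribed thin set to a level-set. Section \ref{sec:content} shows that this construction is optimal up to constants, and deduces the result on slices. Section \ref{sec:rate} gives the error bound after removal of small components. In Section \ref{sec:limits} we classify the limits of the largest component and estimate $\gamma$. The last section extends the qualitative convergence results to general operators under the source condition.

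\section{Spurious filaments: ROF denoising in 3D and 4D}\label{sec:create}
To keep a ball of radius $r$ in the level-set, the noise has to reach the threshold and also compensate the curvature $d/r$. The resulting cost suggests the following definition.

\begin{definition}
For $\alpha>0$ and $Z\subset\R^d$, let
\[\varphi_\alpha(r):=r^d\Big(1+\frac\alpha r\Big)^{q'},\qquad
\Cc_\alpha(Z):=\inf\Big\{\sum_i\varphi_\alpha(r_i)\ \Big|\ Z\subset\bigcup_iB(x_i,r_i)\Big\},\]
where the coverings are at most countable.
\end{definition}

We will often use that
\begin{equation}\label{eq:gauge}
\varphi_\alpha(r)\gs\alpha^kr^{d-k}\quad\text{for }0\ls k\ls q'.
\end{equation}

\begin{prop}\label{prop:create}
There is $c>0$ with the following property. If $\Cc_\alpha(Z)<c\,\delta^q$, there is $w\gs0$ with $\|w\|_{L^q}\ls\delta$, supported within distance $2\delta^{q/d}$ of $Z$, such that $E_{\alpha,w}$ contains a neighborhood of $Z$.
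\end{prop}
\begin{proof}
Cover $Z$ by balls $B_i$ of radii $r_i$, all meeting $Z$, with $\sum_i\varphi_\alpha(r_i)<c\,\delta^q$. Set
\[w=\sup_i\big(1+(d\alpha/r_i)^{q'-1}\big)1_{B_i}.\]
Since $(q'-1)(q-1)=1$, we have $\kappa>d/r_i$ on $B_i$, so $B_i\subset E_{\alpha,w}$ by Lemma \ref{lem:level}. Since $(q'-1)q=q'$, we have $\|w\|_{L^q}^q\ls C\sum_i\varphi_\alpha(r_i)$. Finally $r_i^d\ls c\,\delta^q$, and it suffices to take $c$ small.
\end{proof}

\begin{example}\label{ex:cube}
Let $Z$ be a cube of dimension $d-k$ and side $L$, with $1\ls k<d$. Covering it by balls of equal radius $r\ls L$ gives
\begin{equation}\label{eq:cube}
\Cc_\alpha(Z)\ls CL^{d-k}r^k\Big(1+\frac\alpha r\Big)^{q'}.
\end{equation}
If $k>q'$, we let $r\to0$ and find $\Cc_\alpha(Z)=0$. For the ROF model with $d\gs4$ this applies to segments. For fixed $\alpha$, arbitrarily small noise can therefore add any polygonal curve to the level-set. For the ROF model with $d=3$, the choice $r=\alpha$ shows that a segment of length $L\gs\alpha$ can be added with $\|w\|_{L^2}^2\ls CL\alpha^2$.
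\end{example}

\section{The misclassified region and its slices}\label{sec:content}
When $q'<d$ the level-sets need not satisfy uniform density estimates. We replace them by the observation that the curvature concentrates wherever they fail. Distinguishing between $t\ls\theta/2$ and $t>\theta/2$, we see that
\begin{equation}\label{eq:psi}
\psi(t-\theta)\ls\min\big(t^{q-1},\,C_1t^q-c_1\big)\quad\text{for }t\gs0,
\end{equation}
with $c_1=(\theta/2)^{q-1}$ and $C_1=4/\theta$.

\begin{lemma}\label{lem:conc}
Let $E$ have curvature at most $g$ in $U$. Let $x\in E^{(1)}$ and $B(x,R)\Subset U$, and assume $|E\cap B(x,R)|\ls4^{-d}\omega_dR^d$. Then there is $r\in(0,R]$ such that $G=E\cap B(x,r)$ satisfies
\begin{equation}\label{eq:conc}
|G|=4^{-d}\omega_dr^d\quad\text{and}\quad\frac1{|G|}\int_Gg\gs\frac{2d}r.
\end{equation}
If $g\ls\psi(|w|-\theta)/\alpha$, then also $\int_G|w|^q\gs c\,\varphi_\alpha(r)$.
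\end{lemma}
\begin{proof}
Let $G_t=E\cap B(x,t)$ and define $\rho(t)$ by $|G_t|=\omega_d\rho(t)^d$. The function $\rho$ is locally Lipschitz on $(0,R]$, and $\rho(t)/t\to1$ as $t\to0$. For almost every $t$,
\[\per(G_t;E^{(1)})\ls\Hs^{d-1}\big(E^{(1)}\cap\partial B(x,t)\big)=d\omega_d\rho(t)^{d-1}\rho'(t).\]
The isoperimetric inequality and \eqref{eq:sub2} therefore give
\[\int_{G_t}g\gs d\omega_d\rho(t)^{d-1}\big(1-2\rho'(t)\big).\]
Let $r$ be the smallest positive radius with $\rho(r)=r/4$. Then $\rho(r)-\rho(t)<(r-t)/4$ for $0<t<r$, so $\rho'<1/4$ on a set of positive measure in every left neighborhood of $r$. Letting $t\uparrow r$ through such values, we get $\int_{G_r}g\gs\frac d2\omega_d(r/4)^{d-1}$, which is \eqref{eq:conc}.

Under the last assumption, the mean of $\psi(|w|-\theta)$ on $G$ is at least $2d\alpha/r$. By \eqref{eq:psi} and Jensen's inequality, the mean of $|w|^q$ on $G$ is at least $\max\{c_1/C_1,(2d\alpha/r)^{q'}\}$.
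\end{proof}

We denote the part of the misclassified region that is far from the true edge by
\[M^\eps_{\alpha,w}:=\big\{x\in(E_{\alpha,w}\Delta D)^{(1)}\ \big|\ \dist(x,\partial D)>\eps\big\}.\]
The next theorem is the converse of Proposition \ref{prop:create}.

\begin{theorem}\label{thm:content}
There is $C$ such that for all $\alpha,\delta>0$ and $\|w\|_{L^q}\ls\delta$,
\[\Cc_\alpha(M^R_{\alpha,w})\ls C\delta^q,\qquad\text{where }R=C(\alpha+\delta^{q/d}).\]
Moreover, every point of $M^R_{\alpha,w}$ is within distance $R$ of $\supp w$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:level}, $E=E_{\alpha,w}$ has curvature at most $\kappa$, and its complement has curvature at most $-\kappa$. With $g=\psi(|w|-\theta)/\alpha$, we have $\kappa\ls g$ outside $D$ and $-\kappa\ls g$ in $D$. By the local form \eqref{eq:sub2}, the set $M=E\Delta D$ has curvature at most $g$ in $\R^d\setminus\partial D$.

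Let $B\Subset\R^d\setminus\partial D$ be a ball. We use \eqref{eq:sub1} with $G=M\cap B$, together with \eqref{eq:psi} and the bound $\per(M\setminus B)\ls\per(M)-\per(M;B)+\per(B)$. This gives
\begin{equation}\label{eq:local}
\alpha\per(M;B)+c_1|M\cap B|\ls\alpha\per(B)+C_1\delta^q.
\end{equation}
If the constant in the definition of $R$ is large enough, it follows that $|M\cap B|\ls4^{-d}|B|$ when $B$ has radius $R$. For each $x\in M^R_{\alpha,w}$, Lemma \ref{lem:conc} then provides $r_x\ls R$ with
\[\int_{B(x,r_x)}|w|^q\gs c\,\varphi_\alpha(r_x).\]
This proves the last claim. For the first, select countably many disjoint balls $B(x,r_x)$ whose fivefold enlargements cover $M^R_{\alpha,w}$, and use $\varphi_\alpha(5r)\ls5^d\varphi_\alpha(r)$.
\end{proof}

\begin{remark}
If $q'\gs d$, every nonempty set has content at least $\alpha^d$, so $M^R_{\alpha,w}$ is empty when $C\delta^q<\alpha^d$. For $q'=d$ this condition says that $\delta^{q-1}/\alpha$ is small, and it gives the Hausdorff convergence known from \cite{IM20,IM21}, without their explicit constant.
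\end{remark}

From now on $\alpha_n$ and $\delta_n$ are positive sequences tending to zero. We call a sequence $w_n$ \emph{admissible} if $\|w_n\|_{L^q}\ls\delta_n$. We write $E_n$ and $M_n^\eps$ for the corresponding sets, and $R_n\to0$ for the radii in Theorem \ref{thm:content}.

\begin{definition}\label{def:slices}
Let $\Pi$ be a $k$-dimensional subspace of $\R^d$ and $\pr$ the orthogonal projection onto $\Pi^\perp$. The sets $E_n$ \emph{converge on slices parallel to $\Pi$} if
\[\Hs^{d-k}\big(\pr(M_n^\eps)\big)\to0\quad\text{for every }\eps>0.\]
\end{definition}

In words, outside a set of positions $y$ of vanishing measure, all misclassified points of the slice $y+\Pi$ are within $\eps$ of the true edge. For $k=d$ the definition says that $M_n^\eps$ is eventually empty, which implies $d_H(\partial E_n,\partial D)\to0$.

\begin{theorem}\label{thm:slices}
Let $\Pi$ have dimension $k$, with $1\ls k<d$. The sets $E_n$ converge on slices parallel to $\Pi$ for every admissible sequence if and only if $k\ls q'$ and $\delta_n^q/\alpha_n^k\to0$.
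\end{theorem}
\begin{proof}
If $k\ls q'$, then \eqref{eq:gauge} and Theorem \ref{thm:content} give
\[\Hs^{d-k}\big(\pr(M_n^{R_n})\big)\ls\omega_{d-k}\,\alpha_n^{-k}\,\Cc_{\alpha_n}(M_n^{R_n})\ls C\delta_n^q/\alpha_n^k,\]
so the conditions are sufficient. Conversely, let $Z$ be a cube as in Example \ref{ex:cube}, parallel to $\Pi^\perp$ and at distance greater than $1$ from $D$. If $k>q'$, it has zero content. If $\delta_n^q/\alpha_n^k$ stays away from zero along a subsequence, we fix $L$ small and take $r=\alpha_n$ in \eqref{eq:cube}. In both cases Proposition \ref{prop:create} gives an admissible sequence with $Z\subset M_n^1$ for infinitely many $n$.
\end{proof}

For the ROF model with $\delta_n/\alpha_n\to0$, convergence therefore holds on planar cross-sections in every dimension. On three-dimensional ones it fails for every a priori parameter choice.

\section{Convergence after removal of small components}\label{sec:rate}
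The case $k=d-1$ of \eqref{eq:gauge} bounds the sum of the radii in a covering, and by Lemma \ref{lem:values} this controls components. We apply a filter that deletes small components, similar to those studied in \cite{ACMM01}.

\begin{theorem}\label{thm:rate}
Assume $q'\gs d-1$. There are $C_0=C_0(d,q,s)$, and $C_D,\ell_D>0$ depending also on $D$, with the following property. Let $\|w\|_{L^q}\ls\delta$ and
\[\ell:=\alpha+\delta^q/\alpha^{d-1}\ls\ell_D.\]
Then the union $\widehat E$ of the components of $E_{\alpha,w}$ of diameter greater than $C_0\ell$ satisfies $d_H(\widehat E,D)\ls C_D\,\ell$.
\end{theorem}
\begin{proof}
Write $E=E_{\alpha,w}$, and note that $\delta^q\ls\ell\alpha^{d-1}\ls\ell^d$. By Theorem \ref{thm:content} and \eqref{eq:gauge}, we can choose $C_0$ so that $R\ls C_0\ell$ and $M^R_{\alpha,w}$ is covered by balls with $\sum_i2r_i\ls C_0\ell$. Let $h=\dist(\cdot,\overline D)$ and let $F$ be a component of $E$. The points of $F$ with $h>R$ belong to $M^R_{\alpha,w}$. By Lemma \ref{lem:values}, $\diam F\ls C_0\ell$ if $h>R$ on all of $F$, and otherwise
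\begin{equation}\label{eq:near}
\sup_Fh\ls R+C_0\ell\ls2C_0\ell.
\end{equation}
So $\widehat E$ lies within distance $2C_0\ell$ of $D$.

Now let $B=B(x,\rho)\Subset D$ with $\rho=\Lambda\ell$ and $\Lambda>2C_0+1$. Inequality \eqref{eq:local} gives
\[\per(E;B)\ls C\rho^{d-1},\qquad|B\setminus E|\ls C\ell\rho^{d-1}.\]
The deleted components that meet $B(x,\rho/2)$ are compactly contained in $B$. By \eqref{eq:ball}, their total volume is at most $C_0\ell\per(E;B)$. Hence $|B(x,\rho/2)\setminus\widehat E|\ls C\ell\rho^{d-1}$, and $\widehat E$ meets $B$ if $\Lambda=\Lambda(d,q,s)$ is large. Since $D$ is Lipschitz, for small $\rho$ every point of $D$ is within a fixed multiple of $\rho$ from such a ball.
\end{proof}

\begin{remark}
The choice $\alpha=\delta^{q/d}$ gives an error $O(\delta^{q/d})$. No method achieves a better order uniformly over domains of a given Lipschitz character. Indeed, a conical bump whose height and width are a small multiple of $\delta^{q/d}$ changes $1_D$ by less than $\delta$ in $L^q$.
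\end{remark}

\section{Hausdorff limits of the largest component}\label{sec:limits}
\subsection{The cost of a filament}
We now keep track of the exact amount of noise needed per unit length.

\begin{definition}
Let $\gamma=\gamma(d,q,s)$ be the infimum of
\[\frac1{\diam F}\int_Fw^q\]
over all bounded indecomposable sets $F$ of positive measure and all $0\ls w\in L^q(F)$ such that $F$ has curvature at most $\psi(w-s)$.
\end{definition}

\begin{lemma}\label{lem:gamma}
If $q'\gs d-1$, then $0<\gamma<\infty$. If $w\gs0$ and a bounded set $E$ has curvature at most $\psi(w-s)/\alpha$, its components $F_j$ satisfy
\begin{equation}\label{eq:diam}
\gamma\sum_j\diam F_j\ls\alpha^{1-d}\int_Ew^q.
\end{equation}
\end{lemma}
\begin{proof}
Balls show that $\gamma<\infty$. If $(F,w)$ is a competitor, Lemma \ref{lem:conc} applies at every point of $F$, with $\alpha=1$ and a large $R$. The covering argument of Theorem \ref{thm:content} gives $\Cc_1(F)\ls C\int_Fw^q$. By Lemma \ref{lem:values} and \eqref{eq:gauge} we have $\diam F\ls2\,\Cc_1(F)$, so $\gamma>0$.

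For $G\subset F_j$ we have
\[\per(F_j)+\per(E\setminus F_j)=\per(E)\ls\per(F_j\setminus G)+\per(E\setminus F_j)+\frac1\alpha\int_G\psi(w-s).\]
Thus $F_j$ inherits the curvature bound, and $(F_j/\alpha,w(\alpha\,\cdot))$ is a competitor. Summing over $j$ gives \eqref{eq:diam}.
\end{proof}

To apply \eqref{eq:diam} to a portion of a filament, we cut that portion out and close its ends with balls.

\begin{lemma}\label{lem:cap}
Let $E$ have curvature at most $g$ in $U$, and let $V\Subset U$ be open with finite perimeter. Let $B_i$ be at most countably many balls that cover $E^{(1)}\cap\partial V$, with bounded union $W$ and radii satisfying $\sum_ir_i^{d-1}<\infty$. Then $\widetilde E=(E\cap V)\cup W$ has curvature at most $\tilde g$ in $\R^d$, where $\tilde g=g$ on $\widetilde E\setminus W$ and $\tilde g=d/r_i$ on $B_i\setminus\bigcup_{j<i}B_j$.
\end{lemma}
\begin{proof}
Let $G\subset\widetilde E$ have finite perimeter, and set $G_1=G\setminus W\subset E\cap V$. Since $W$ is open, $\partial^*G_1\subset\overline V\setminus W$. Hence
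\[\partial^*G_1\cap E^{(1)}\subset V\cap E^{(1)}\subset\widetilde E^{(1)}.\]
So \eqref{eq:sub2} for $G_1$ remains true with $\widetilde E$ in place of $E$, that is,
\[\per(\widetilde E)\ls\per(\widetilde E\setminus G_1)+\int_{G_1}g.\]
Next we add the balls $B_i$ one at a time to $\widetilde E\setminus G$, using \eqref{eq:absorb} at each step. The sets obtained increase to $\widetilde E\setminus G_1$, so by lower semicontinuity
\[\per(\widetilde E\setminus G_1)\ls\per(\widetilde E\setminus G)+\int_{G\cap W}\tilde g.\]
The two inequalities together give \eqref{eq:sub1}.
\end{proof}

For the construction of filaments we need polygonal approximations. A \emph{skeleton} is a finite graph $T$ in $\R^d$ with straight edges, each connected piece of which has a vertex in $D$. We write $L(T)$ for the sum of the lengths of its edges.

\begin{lemma}\label{lem:skeleton}
Let $S\supsetneq\overline D$ be compact and connected, and let $\eps>0$. There is a skeleton $T$ with $d_H(T\cup\overline D,S)<\eps$ and $L(T)<\Hs^1(S\setminus\overline D)$.
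\end{lemma}
\begin{proof}
Choose $x_1,\dots,x_N\in S\setminus\overline D$, with $N\gs1$, which together with $\overline D$ are $\eps/2$-dense in $S$. If $\Hs^1(S\setminus\overline D)=\infty$, it suffices to join each $x_j$ to a point of $D$ by a finite chain in $S$ with steps shorter than $\eps/2$.

Otherwise we collapse $\overline D$ to a point $o$, using the distance $\min\{|x-y|,\dist(x,D)+\dist(y,D)\}$. This turns $S$ into a compact connected metric space. It is locally isometric to $S$ away from $o$, so it has finite $\Hs^1$ measure. Any two points of such a space are joined by an injective rectifiable curve \cite[Thm.~4.4.7]{AT04}. For $j=1,\dots,N$, follow such a curve from $x_j$ towards $o$ until it first meets $o$ or a previous curve. In $\R^d$ this gives arcs that are disjoint except for their final points, each ending on $\partial D$ or on a previous arc. Their total length is at most $\Hs^1(S\setminus\overline D)$, and the inequality becomes strict after deleting a short initial piece of the last nonconstant arc. To finish, inscribe fine polygonal lines having all junctions among their vertices, and move the endpoints on $\partial D$ slightly into $D$.
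\end{proof}

\subsection{Classification of the limits}
Let $E_n^\star$ be a component of $E_n$ of largest volume. We call a compact set $S$ \emph{attainable} if $d_H(E_n^\star,S)\to0$ for some admissible sequence $w_n$.

\begin{theorem}\label{thm:limits}
Let $d\gs3$.
\begin{enumerate}
\item Assume $q'\gs d-1$ and $\delta_n^q/\alpha_n^{d-1}\to\beta\in[0,\infty)$. A compact set $S$ is attainable if and only if it is connected, contains $\overline D$, and satisfies $\gamma\,\Hs^1(S\setminus\overline D)\ls\beta$.
\item Assume $q'<d-1$ or $\delta_n^q/\alpha_n^{d-1}\to\infty$. Then every compact connected set $S\supset\overline D$ is attainable.
\end{enumerate}
Moreover, $d_H(E_n^\star,D)\to0$ for every admissible sequence if and only if $q'\gs d-1$ and $\delta_n^q/\alpha_n^{d-1}\to0$.
\end{theorem}
\begin{proof}
In Steps 1 to 3 we make the assumptions of the first item and fix an admissible sequence.

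\medskip\noindent\emph{Step 1: the largest component fills $D$.}
Comparing $E_n$ with $D$ in Lemma \ref{lem:level} and using \eqref{eq:psi}, we get
\[\alpha_n\per(E_n)+c_1|E_n\Delta D|\ls\alpha_n\per(D)+C_1\delta_n^q.\]
Since $d\gs3$, we have $\delta_n^q/\alpha_n\to0$. So $|E_n\Delta D|\to0$ and $\limsup\per(E_n)\ls\per(D)$. The isoperimetric inequality, applied to each component, gives $|E_n|\ls C|E_n^\star|^{1/d}\per(E_n)$. Hence $|E_n^\star|$ stays away from zero.

By compactness, every subsequence has a further subsequence along which $E_n^\star$ converges in $L^1$ to some $X\subset D$ with $|X|>0$. Then $E_n\setminus E_n^\star$ converges to $D\setminus X$, and lower semicontinuity gives $\per(X)+\per(D\setminus X)\ls\per(D)$. As $D$ is indecomposable, $X=D$. Therefore $|E_n^\star\Delta D|\to0$.

In particular $E_n^\star$ overlaps $D$ for large $n$, and \eqref{eq:near} gives
\[\sup_{E_n^\star}\dist(\cdot,D)\ls2C_0\big(\alpha_n+\delta_n^q/\alpha_n^{d-1}\big).\]
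If $\beta=0$, this already proves $d_H(E_n^\star,D)\to0$. In general, suppose $d_H(E_n^\star,S)\to0$. Then $S\supset\overline D$, and $S$ is connected as a limit of the compact connected sets $\overline{E_n^\star}$.

\medskip\noindent\emph{Step 2: each piece of $S$ carries its share of the noise.}
Along a subsequence, the measures $\mu_n=\alpha_n^{1-d}|w_n|^q\dd x$ converge weakly-$*$ to a measure $\mu$ of mass at most $\beta$. We claim that
\begin{equation}\label{eq:claim}
\gamma\diam K\ls\mu(K)\quad\text{for every compact connected }K\subset S\setminus\overline D.
\end{equation}
Let $h=\dist(\cdot,K)$ and $0<3\rho<\dist(K,D)$. For large $n$, Theorem \ref{thm:content} covers $E_n^{(1)}\cap\{h\ls2\rho\}$ by balls with $\sum_i\varphi_{\alpha_n}(r_i)\ls C\delta_n^q$. Their radii are at most $\bar r_n:=(C\delta_n^q)^{1/d}\to0$. Each ball meets $\{h=t\}$ for a set of $t$ of measure at most $2\bar r_n$. By averaging we find $t_n\in(\rho,2\rho)$ such that $V_n=\{h<t_n\}$ has finite perimeter and the balls meeting $\{h=t_n\}$, indexed by $I_n$, satisfy
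\[\sum_{i\in I_n}\varphi_{\alpha_n}(r_i)\ls C\,\frac{\bar r_n}\rho\,\delta_n^q=o(\alpha_n^{d-1}).\]
Outside $\overline D$, the set $E_n$ has curvature at most $\psi(|w_n|-s)/\alpha_n$. We apply Lemma \ref{lem:cap} with $V_n$ and these balls, whose radii satisfy the summability assumption by \eqref{eq:gauge}. The resulting set $\widetilde E_n$ has curvature at most $\psi(\tilde w_n-s)/\alpha_n$. Here $\tilde w_n=s+(d\alpha_n/r_i)^{q'-1}$ on the part assigned to the $i$-th ball, and $\tilde w_n=|w_n|$ on the rest. By \eqref{eq:diam}, the components $F_j$ of $\widetilde E_n$ satisfy
\begin{equation}\label{eq:sumdiam}
\gamma\sum_j\diam F_j\ls\mu_n(\{h\ls2\rho\})+o(1).
\end{equation}

Take $\eps_n\to0$ with $\eps_n>d_H(E_n^\star,S)$, and let $J_n$ index the components $F_j$ that overlap $E_n^\star\cap\{h<\eps_n\}$. For $x\in K$, the set $E_n^\star\cap B(x,\eps_n)$ has positive measure and lies in $\widetilde E_n$. So every point of $K$ is within $\eps_n$ of some $F_j$ with $j\in J_n$.

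For large $n$, each of these components has diameter at least $\rho/2$. Otherwise $F_j$ would be compactly contained in $\{h<\rho-2\bar r_n\}$, where $\widetilde E_n$ and $E_n$ coincide. It would then be an indecomposable subset of $E_n$ overlapping $E_n^\star$, hence a subset of $E_n^\star$, with
\[\per\big(F_j;(E_n^\star)^{(1)}\big)\ls\per\big(F_j;\widetilde E_n^{(1)}\big)=0.\]
This forces $F_j=E_n^\star$, which is impossible because $E_n^\star$ overlaps $D$.

The projection of $K$ onto a line through two of its most distant points is an interval of length $\diam K$. Therefore
\[\diam K\ls\sum_{j\in J_n}(\diam F_j+2\eps_n)\ls\Big(1+\frac{4\eps_n}\rho\Big)\sum_j\diam F_j.\]
With \eqref{eq:sumdiam} this gives $\gamma\diam K\ls\mu(\{h\ls2\rho\})$, and \eqref{eq:claim} follows as $\rho\to0$.

\medskip\noindent\emph{Step 3: the length bound.}
Let $x\in S\setminus\overline D$ and let $r$ be small. As $S$ is compact and connected, the connected component of $x$ in $S\cap\overline{B(x,r)}$ reaches $\partial B(x,r)$. For each $\tau>0$, the compact connected subsets of $S\setminus\overline D$ with diameter in $(0,\tau]$ thus form a Vitali class: every point lies in arbitrarily small members. Vitali's covering theorem for Hausdorff measures \cite[Thm.~1.10]{Fal85} provides disjoint members $K_i$ such that either $\sum_i\diam K_i=\infty$, or the $K_i$ cover $\Hs^1$-almost all of $S\setminus\overline D$. By \eqref{eq:claim}, $\sum_i\diam K_i\ls\beta/\gamma$. So the second alternative holds, and $\Hs^1_\tau(S\setminus\overline D)\ls\beta/\gamma$. Letting $\tau\to0$ completes the proof of necessity.

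\medskip\noindent\emph{Step 4: construction of the noise.}
Let $S$ satisfy the conditions of either item, and let $\eps>0$. If $S=\overline D$, take $T=\emptyset$ and $w_n=0$. Otherwise let $T$ be given by Lemma \ref{lem:skeleton}.

If $q'<d-1$, then $\Cc_{\alpha_n}(T)=0$ by Example \ref{ex:cube}. Proposition \ref{prop:create} gives admissible $w_n\gs0$ such that $E_n$ contains an open convex neighborhood of each edge. We call these neighborhoods \emph{blocks}.

If $q'\gs d-1$, then $\gamma L(T)<\beta$, where $\beta=\infty$ in the second item. We choose a competitor $(F,w)$ for $\gamma$, distinct points $a,b\in F^{(1)}$ and $\tau>0$ such that
\begin{equation}\label{eq:choice}
\frac{L(T)}{|a-b|}\int_F(w+\tau)^q<\beta.
\end{equation}
Put $\lambda_n=\alpha_n|a-b|$. The endpoints of an edge of length $L$ can be joined by at most $L/\lambda_n+2$ steps of length exactly $\lambda_n$, staying within $\lambda_n$ of the edge. On each step we place a congruent copy of $\alpha_nF$, with the images of $a$ and $b$ at the ends of the step. These copies are now the blocks. Two blocks placed on steps with a common end both have density one there, so they overlap. We transport $(w+\tau)1_F$ to each block and let $w_n$ be the maximum of these functions. By Lemma \ref{lem:level}, all blocks lie in $E_n$. Moreover
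\[\|w_n\|_{L^q}^q\ls\Big(\frac{L(T)}{\lambda_n}+O(1)\Big)\alpha_n^d\int_F(w+\tau)^q,\]
which by \eqref{eq:choice} is at most $\delta_n^q$ for large $n$.

In all cases $w_n\gs0$, and $\supp w_n$ lies within distance $o(1)$ of $T$. Fix a connected finite union of balls $D'\subset D$ that contains the vertices of $T$ lying in $D$, with $|D'|>|D|/2$ and $d_H(D',D)<\eps$. Since $\kappa\gs\psi(1-s)/\alpha_n$ on $D$, Lemma \ref{lem:level} gives $D'\subset E_n$ for large $n$. Then $D'$ and all the blocks belong to a single component of $E_n$. By Theorem \ref{thm:content}, $E_n$ lies within distance $o(1)$ of $T\cup\overline D$. Hence $\limsup|E_n|\ls|D|$, and this component is eventually the unique largest one. We conclude that $\limsup d_H(E_n^\star,S)\ls2\eps$. A diagonal argument shows that $S$ is attainable.

\medskip
In the last assertion, sufficiency was shown in Step 1. If one of the two conditions fails, Step 4 applies along a subsequence to the union of $\overline D$ and a short segment that sticks out of it.
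\end{proof}

\begin{remark}
The assumption $d\gs3$ served only to obtain $\delta_n^q/\alpha_n\to0$ in Step 1. The last assertion of the theorem therefore holds for $d=2$ as well, where its condition is the classical rule $\delta_n^q/\alpha_n\to0$.
\end{remark}

\subsection{The constant for ROF denoising in 3D}
If $F$ has curvature at most $g$, then $\per(F)\ls\int_Fg$, and so $\int_Fg^2\gs\per(F)^2/|F|$. A long round cylinder in $\R^3$ thus costs at least $4\pi$ per unit length. It turns out that a string of spindles is cheaper.

\begin{prop}\label{prop:const}
For $d=3$ and $q=2$, the constant $\gamma$ does not depend on $s$, and
\[3\pi\ls\gamma\ls\frac{15\pi}4.\]
\end{prop}
\begin{proof}
Let $\gamma_0$ be the infimum of $\int_Fg^2/\diam F$ over bounded indecomposable $F$ of positive measure with curvature at most $g\gs0$. Since $w-s\ls w$, we have $\gamma\gs\gamma_0$. Given such a pair $(F,g)$, the set $\lambda F$ with $w=s+g(\cdot/\lambda)/\lambda$ is a competitor for $\gamma$, and letting $\lambda\to0$ gives $\gamma\ls\gamma_0$. It remains to estimate $\gamma_0$.

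\medskip\noindent\emph{Upper bound.}
Let $r(t)=1-|t|/4$ and $F=\bigcup_{|t|<4}B(te_1,r(t))$. This is the interior of the convex hull of the unit ball and the points $\pm4e_1$. The part of $F\setminus\overline{B(0,1)}$ with $x_1>0$ is foliated by spherical caps,
\[x=te_1+r(t)\xi,\qquad0<t<4,\quad\xi\in\mathbb S^2,\quad\xi_1>1/4,\]
and its volume element is $r(t)^2(\xi_1-1/4)\dd\Hs^2(\xi)\dd t$. Define $z(x)=\xi$ there, extend it by reflection to the opposite part, and put $z(x)=x$ in the unit ball. (Similar foliations are used for planar convex sets in \cite{ACC05}.)

The field $z$ is locally Lipschitz in $F$ and satisfies $|z|\ls1$. It extends continuously to the outer normal on $\partial F\setminus\{\pm4e_1\}$. Its divergence $g$ equals $3$ in the ball and $2/r(t)$ on the caps. Applying the divergence theorem to $z(\lambda\,\cdot)$ and letting $\lambda\uparrow1$, we get $\int_Xg\ls\per(X)$ for $X\subset F$, with equality for $X=F$. So $F$ has curvature at most $g$. Finally $\diam F=8$ and
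\[\int_Fg^2=12\pi+2\int_0^4 4\cdot2\pi\int_{1/4}^1\Big(\xi_1-\frac14\Big)\dd\xi_1\dd t=30\pi.\]

\medskip\noindent\emph{Lower bound.}
Let $(F,g)$ be a competitor, and choose the $x_1$-axis along a diameter of $\overline F$. Let $F_t=F^{(1)}\cap\{x_1=t\}$, $a(t)=\Hs^2(F_t)$ and $b(t)=\int_{F_t}g\dd\Hs^2$. Since $F$ is indecomposable, $a$ is positive strictly between the extreme values of $x_1$. So $\{a>0\}$ has measure $L:=\diam F$.

Let $m$ be the image of the measure $\per(F;\cdot)$ under $x\mapsto x_1$. The unit normal $(\nu_1,\nu')$ satisfies $1\gs\frac{\sqrt3}2|\nu'|+\frac12|\nu_1|$. By slicing \cite[Thm.~18.11]{Mag12} and the planar isoperimetric inequality, the image of $|\nu'|\per(F;\cdot)$ is at least $2\sqrt{\pi a}\dd t$. By the divergence theorem, the image of $|\nu_1|\per(F;\cdot)$ is at least $|Da|$. Hence
\[m\gs\sqrt{3\pi a}\dd t+\tfrac12|Da|.\]
On the other hand, \eqref{eq:sub1} with $G=F\cap\{t_1<x_1<t_2\}$ gives, for almost all $t_1<t_2$,
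\[m\big((t_1,t_2)\big)\ls a(t_1)+a(t_2)+\int_{t_1}^{t_2}b.\]
Denoting mollification by a subscript $\eps$, we deduce for all $t_1<t_2$ that
\[\int_{t_1}^{t_2}N_\eps\ls a_\eps(t_1)+a_\eps(t_2),\qquad N_\eps:=\sqrt{3\pi}\,(\sqrt a)_\eps+\tfrac12|a_\eps'|-b_\eps.\]
All these functions have compact support, so unbounded intervals are allowed too. Let $\phi=(a_\eps+\tau)^{-1/2}$ with $\tau>0$. We apply the last inequality to the intervals forming $\{\phi>\lambda\}$ and integrate over $\lambda>0$. The coarea formula gives
\[\int N_\eps\phi\ls\int a_\eps|\phi'|\ls\frac12\int|a_\eps'|\phi,\]
that is, $\sqrt{3\pi}\int(\sqrt a)_\eps\phi\ls\int b_\eps\phi$. Letting $\eps\to0$ and then $\tau\to0$, and using the Cauchy-Schwarz inequality twice, we obtain
\[\sqrt{3\pi}\,L\ls\int_{\{a>0\}}\frac b{\sqrt a}\ls\sqrt L\,\Big(\int_Fg^2\Big)^{1/2}.\qedhere\]
\end{proof}

\section{Remarks on general operators}
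Denoising is itself a linear inverse problem, so the examples above limit what can hold for all operators bounded on $L^q$. In the other direction, the qualitative convergence results extend to the setting of \cite{IM20}.

Let $\Omega\subset\R^d$ be bounded and open. Functions on $\Omega$ are extended by zero, and $\TV$ is computed in $\R^d$. Let $A:L^q(\Omega)\to Y$ be a bounded linear map into a Banach space with uniformly convex dual, and let $\sigma>1$. We assume that
\[u\mapsto\frac1\sigma\|Au-Au^\dag-w_n\|_Y^\sigma+\alpha_n\TV(u)\]
has minimizers $u_n$, and that $u_n\to u^\dag$ in $L^1(\Omega)$. For $q'<d$ this does not follow from the Sobolev inequality. Under the parameter choice below it holds, for instance, if $A$ is injective and $\|u\|_{L^q}$ is bounded by a multiple of $\|Au\|_Y+\TV(u)$.

Fix $s>0$ with $|\{u^\dag=s\}|=0$ such that $E^\dag=\{u^\dag>s\}$ has positive measure, and let $E_n=\{u_n>s\}$. Let $\partial E^\dag$ be the set of points all of whose neighborhoods overlap both $E^\dag$ and its complement. We define $M_n^\eps$ as before, with $E^\dag$ in place of $D$.

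\begin{prop}
In this setting, assume that $\mathcal R(A^*)\cap\partial\TV(u^\dag)\neq\emptyset$ and $\|w_n\|_Y^{\sigma-1}/\alpha_n\to0$. Then the sets $E_n$ converge on slices of every dimension $k\ls\min(q',d)$. If $q'\gs d-1$, there are $\rho_n\to0$ such that the union of the components of $E_n$ of diameter greater than $\rho_n$ converges to $E^\dag$ in Hausdorff distance.
\end{prop}
\begin{proof}
As in \cite{IM20}, we first show that the dual variables converge strongly. Let $y_n=Au^\dag+w_n-Au_n$. By optimality there is $p_n\in Y^*$ with
\[v_n:=A^*p_n\in\partial\TV(u_n),\qquad\langle p_n,y_n\rangle=\|p_n\|\|y_n\|,\qquad\alpha_n\|p_n\|=\|y_n\|^{\sigma-1}.\]
Let $p_0$ be the element of least norm with $A^*p_0\in\partial\TV(u^\dag)$. Monotonicity of the subgradient gives $\langle p_n-p_0,w_n-y_n\rangle\gs0$, so
\[\big(\|p_n\|-\|p_0\|\big)\big(\alpha_n\|p_n\|\big)^{1/(\sigma-1)}\ls\big(\|p_n\|+\|p_0\|\big)\|w_n\|.\]
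Hence $\limsup\|p_n\|\ls\|p_0\|$ and $Au_n\to Au^\dag$. We have $\langle p_n,Au_n\rangle=\TV(u_n)\gs\langle p_0,Au_n\rangle$. So any weak cluster point $p$ satisfies $A^*p\in\partial\TV(0)$ and $\langle p,Au^\dag\rangle\gs\TV(u^\dag)$, which means $A^*p\in\partial\TV(u^\dag)$. Thus $p=p_0$, and $p_n\to p_0$ strongly by uniform convexity. In particular $v_n$ converges in $L^{q'}$.

As in Lemma \ref{lem:level}, $E^\dag$ has finite perimeter, $\per(E_n)=\int_{E_n}v_n$ is bounded, and $E_n$ minimizes $\per(F)-\int_Fv_n$ among subsets of $\Omega$. A ball that avoids $\partial E^\dag$ is, up to a null set, either disjoint from $E^\dag$ or contained in $E^\dag\subset\Omega$. In either case $M_n=E_n\Delta E^\dag$ has curvature at most $|v_n|$ in it. Since $|M_n|\to0$, Lemma \ref{lem:conc} applies at every point of $M_n^{R_n}$, where now $R_n=4(|M_n|/\omega_d)^{1/d}+1/n\to0$. By \eqref{eq:conc}, Jensen's inequality and the covering argument of Theorem \ref{thm:content}, this set is covered by balls of radii $r_i\ls5R_n$ with
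\[\sum_ir_i^{d-q'}\ls C\int_{M_n}|v_n|^{q'}\longrightarrow0.\]
Hence $\sum_ir_i^{d-k}\to0$ for $k\ls q'$, which gives the statement on slices.

If $q'\gs d-1$, put $\rho_n=\sum_i2r_i\to0$. As in the proof of \eqref{eq:near}, the components of diameter greater than $\rho_n$ lie within $R_n+\rho_n$ of $E^\dag$. By \eqref{eq:ball}, the others have total volume at most $\rho_n\per(E_n)\to0$. So the retained set converges to $E^\dag$ in $L^1$, and it eventually meets any given ball centered in $\overline{E^\dag}$. Since $\overline{E^\dag}$ is compact, Hausdorff convergence follows.
\end{proof}

\end{document}
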